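# Shape-Free Depth Separation for Neural Networks and Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with one hidden layer need exponential size to approximate certain explicit functions, such as the indicator of a high-dimensional ball. We show that the shape of the region plays no role. Every function on $\mathbb R^r$ whose sublevel sets are bounded and contain a small ball has a level that shallow networks cannot resolve with norm below $\exp(cr^{1/8})$. In particular, sharply approximating the indicator of any convex body requires this norm, for every Lipschitz activation. Because the bound assumes nothing about shape, it also applies to the unknown latent regions of a generative model. We construct a distribution that a polynomial-size ReLU network with two hidden layers generates exactly, while every shallow generator needs stretched-exponential norm to reach constant accuracy in the $\infty$-Wasserstein distance. The shallow generator may use any latent dimension and any transport map. For this distance, the result answers a question of Lee, Ge, Ma, Risteski and Arora.

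## 1 Introduction

Networks with one hidden layer represent many high-dimensional functions at polynomial cost [2]. Two standard examples are a Gaussian bump, which is localized but has a soft edge, and a steep ramp across a hyperplane, which has a sharp edge but is not localized. The indicator of a ball has both properties and is exponentially expensive [19]. The proofs of such lower bounds rely on explicit knowledge of the function, usually through its harmonic expansion. They leave a basic question open: *is there any bounded region in high dimension whose boundary a small shallow network can resolve sharply?*

This question arises naturally in generative modeling. Lee, Ge, Ma, Risteski and Arora [12] proved that a composition of two Barron functions can have exponentially large Barron constant. They posed the corresponding separation for *distributions* as an open problem. The difficulty is that a distribution does not determine its generator. The generator chooses its latent dimension and the region of latent space that it sends to each mode. A lower bound must therefore handle regions about which almost nothing is known.

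Our contributions are the following.

1. We prove a Fourier lower bound for any long chain of nested finite subsets of $\mathbb Z^r$ that contain a fixed cube (Theorem 4.1). It assumes no symmetry, convexity, smoothness or product structure.
2. We deduce that every function with bounded sublevel sets containing a small ball has a hard level (Theorem 4.3), and that every convex body is hard (Corollary 4.4). Thus two extra ReLU units on top of any shallow network with such sublevel sets produce a depth separation (Corollary 4.5).
3. We separate one hidden layer from two for generating distributions (Theorem 5.1). The separation holds at constant accuracy in $W_\infty$ in every latent dimension, and in $W_p$ for large $p$. The shallow generator may have any Lipschitz activation and stretched-exponential width and weights. We do not obtain a bound at constant accuracy in $W_1$ or $W_2$.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the bounds for level sets, and Section 5 applies them to generators. Section 6 describes their scope. All proofs are in the Supplement.

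## 2 Related Work

Eldan and Shamir [10] separated one hidden layer from two using a radial function, and Daniely [7] used a function of an inner product. Safran and Shamir [19] treated balls and ellipsoids. Later work covers oscillatory non-radial functions [22], Lipschitz targets at constant accuracy [18], Gaussian inputs [4], and larger depths [17]. Several of these results allow unbounded weights, which ours do not. Each concerns a specific family of functions. For the cube, a bound with a better exponent than ours follows from Razborov's work on set disjointness [16]. There is also a large literature on the *exact* Fourier norm of finite subsets of $\mathbb Z^r$; see [5]. Here the function may deviate from the indicator by a constant at every lattice point. We know of no earlier shape-free bound in that setting.

For generators, Bailey and Telgarsky [1] study tradeoffs between network size and latent dimension. Koehler, Mehta and Risteski [11] prove depth lower bounds for flows with few parameters per layer by counting parameters. Dogariu and Bruna [9] prove width lower bounds for the drift of one particular transport, the denoising flow. Our bound ranges over all transports. The use of an error-correcting code as a hard distribution, together with hypercontractivity, is due to Lovett and Viola [13] in the setting of Boolean circuits.

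Our argument also uses several analytic ideas from elsewhere. We bound a commutator with a logarithm by the conjugation method of Coifman, Rochberg and Weiss [6]. The resulting estimate resembles the small incremental entangling theorem [21]. We apply it through the Davis–Kahan argument [8]. We test near-optimality against a shifted trial vector, in the spirit of Bogoliubov's inequality [14]. Finally, we use the trace form of the Gaussian Poincaré inequality, as stated in [20].

## 3 Preliminaries

### 3.1 Setup and Definitions

We write $|x|$ for the Euclidean norm and $\mathbb B(\rho)$ for the closed ball of radius $\rho$ about the origin in $\mathbb R^r$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. The letters $c,C$ denote positive absolute constants. All statements concern sufficiently large $r$ or $k$.

A function on $\mathbb R^r$ or $\mathbb Z^r$ of the form $F(u)=\int e^{i\langle\omega,u\rangle}dm(\omega)$ has *Fourier norm* $\|F\|_{\mathcal F}$ equal to the total variation of $m$. For $\mathbb Z^r$, the measure $m$ lives on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^r$. This norm is submultiplicative and dominates the supremum norm.

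Wasserstein distances $W_p$, $1\le p\le\infty$, are taken with respect to $\|\cdot\|_\infty$. Lower bounds on them also hold for the Euclidean versions.

### 3.2 Shallow Networks and Generators

Consider representations of a map $G:\mathbb R^d\to\mathbb R^m$ as
$$G(z)=G(0)+\int h_\alpha(\langle w_\alpha,z\rangle)\,d\pi(\alpha),\qquad h_\alpha(0)=0,$$
where $\pi$ is a positive measure and each $h_\alpha:\mathbb R\to(\mathbb R^m,\|\cdot\|_\infty)$ is Lipschitz. The *ridge norm* $\|G\|_{\mathcal R}$ is the infimum of $\int\operatorname{Lip}(h_\alpha)|w_\alpha|\,d\pi$ over all such representations. It bounds the Lipschitz constant of $G$. For a function on $\mathbb B(2)$, the representation need only hold there.

A network $G(z)=a_0+\sum_i a_i\,\varsigma(\langle w_i,z\rangle+b_i)$ satisfies
$$\|G\|_{\mathcal R}\le \operatorname{Lip}(\varsigma)\sum_i\|a_i\|_\infty|w_i|.$$
A lower bound on the ridge norm therefore forces either large width or large weights. The ridge norm is also at most the sum of the Barron constants $\int|\omega||\widehat G_j(\omega)|\,d\omega$ of the coordinates. So our lower bounds apply to Barron functions as well.

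A generator $G$ produces the distribution $G_\#\gamma_d$.

## 4 Lower Bounds for Bounded Level Sets

### 4.1 Nested Sets in the Lattice

All of our results follow from one theorem.

**Theorem 4.1 (Nested sets).** *Let $n=r^{13}$, and let*
$$\{0,\dots,3999\}^r\subseteq A_0\subseteq A_1\subseteq\dots\subseteq A_n\subset\mathbb Z^r .$$
*Suppose that for each $0\le l<n$ there is $F_l:\mathbb Z^r\to[-3,3]$ with*
$$\inf_{A_l}F_l-\sup_{\mathbb Z^r\setminus A_{l+1}}F_l\ge \tfrac15 .$$
*If $|A_n|\le e^{\Lambda r}$ and $\|F_l\|_{\mathcal F}\le e^{\Lambda}$ for all $l$, then $\Lambda>10^{-4}r^{1/8}$.*

The proof never computes a Fourier transform of $A_l$. Among unit vectors supported in $A_l$, we minimize the entropy of the frequency distribution after Gaussian smoothing. As the smoothing decreases, this minimum first falls, because $A_l$ contains a cube. It later levels off, because $A_l$ is finite. Hence it has large curvature at some scale.

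By the Gaussian Poincaré inequality, large curvature forces a large gradient of the smoothed log-density. If the $F_l$ have small Fourier norm, this gradient can be used to lower the entropy while enlarging the support by only a few levels. A long chain contains a stretch where no such improvement is possible, which gives the contradiction.

The next statement transfers the theorem to shallow networks on a ball.

**Proposition 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $n=r^{13}$, $\kappa>0$, $a\in[1/100,2]$ and $\mathcal X=\kappa\mathbb Z^r\cap\mathbb B(2)$. Suppose that*
$$\kappa\{0,\dots,3999\}^r\subseteq A_0\subseteq\dots\subseteq A_n\subseteq\mathcal X\cap\mathbb B(1),$$
*and that $f_0,\dots,f_{n-1}:\mathbb B(2)\to\mathbb R$ satisfy*
$$|f_l|\le3\text{ on }\mathcal X,\qquad f_l\ge a+\tfrac14\text{ on }A_l,\qquad f_l\le a\text{ on }\mathcal X\setminus A_{l+1}.$$
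*Then $\max\{1/\kappa,\ \max_l\|f_l\|_{\mathcal R}\}\ge\exp(c_0r^{1/8})$.*

### 4.2 Level Sets and Convex Bodies

For sets $A\subseteq A'$, say that $f$ *resolves* $(A,A')$ if $|f|\le3$ on $\mathbb B(2)$, $f\ge2/3$ on $A$, and $f\le1/3$ on $\mathbb B(2)\setminus A'$. In this subsection $c=c_0/3$ and $\rho=\exp(-cr^{1/8})$.

**Theorem 4.3 (Every bounded landscape has a hard level).** *Let $U:\mathbb B(2)\to\mathbb R$ be any function with $U\le0$ on $\mathbb B(\rho)$ and $U\ge1$ outside $\mathbb B(1)$. Put $\eta=1/(r^{13}+1)$. There is an integer $0\le l<r^{13}$ such that every $f$ resolving*
$$\big(\{U\le l\eta\},\ \{U\le(l+1)\eta\}\big)$$
*satisfies $\|f\|_{\mathcal R}>\exp(cr^{1/8})$.*

For a star-shaped set, the dilates of a single function supply the whole chain.

**Corollary 4.4 (Every convex body is hard).** *Let $K$ be star-shaped about the origin, with $\mathbb B(\rho)\subseteq K\subseteq\mathbb B(1/3)$. Every $f$ resolving $(K,(1+r^{-13})K)$ satisfies $\|f\|_{\mathcal R}>\exp(cr^{1/8})$.*

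By John's theorem, every convex body has an affine image that satisfies the hypothesis.

**Corollary 4.5 (One more layer).** *Suppose that $U$ in Theorem 4.3 is continuous, and put $f_*=\operatorname{clip}(l+1-U/\eta)$ for the level $l$ given there. There is a probability measure $\mathcal D$ on $\mathbb B(2)$ such that*
$$\int|f-f_*|\,d\mathcal D\ge\tfrac13\qquad\text{whenever }\|f\|_{\mathcal R}\le\exp(cr^{1/8}).$$

If $U$ has one hidden layer, then $f_*$ is obtained by adding a second hidden layer with two ReLU units.

**Example 4.6 (Both boundedness and sharpness are needed).** The function $\operatorname{clip}(1-x_1/\eta)$ resolves two half-spaces at distance $\eta$ and has ridge norm at most $1/\eta$. The function $e^{-|x|^2/2}=\int\cos\langle\omega,x\rangle\,d\gamma_r(\omega)$ resolves $(\mathbb B(3/4),\mathbb B(3/2))$ and has ridge norm at most $\sqrt r$.

## 5 Depth Separation for Generators

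### 5.1 The Target

Fix $a_1,\dots,a_{8k}\in\{0,1\}^k$ such that the codewords $\mathsf c(\sigma)=((-1)^{\langle a_j,\sigma\rangle})_{j\le 8k}$ satisfy
$$\langle\mathsf c(\sigma),\mathsf c(\sigma')\rangle\le4k\qquad\text{for distinct }\sigma,\sigma'\in\{0,1\}^k.\tag{5.1}$$
By Hoeffding's inequality, a random choice fails with probability at most $2^ke^{-k}$.

Let $\Delta$ be the piecewise linear function with $\Delta(j)=(-1)^j$ for $j=0,\dots,k$ that is constant on each side of $[0,k]$. For $z\in\mathbb R^k$, put
$$s_i(z)=\operatorname{clip}\Big(\frac{1+k^2z_i}{2}\Big),\qquad\theta(z)=\sum_{i=1}^k\operatorname{clip}(2-k^2|z_i|).$$
If $\theta(z)<1$, then $s(z)\in\{0,1\}^k$. With $N=k^{12}$ and $m=N+8k$, define
$$T(z)=\Big(\big(\operatorname{clip}(l-N\theta(z))\big)_{l=1}^N,\ \big(\Delta(\langle a_j,s(z)\rangle)\big)_{j=1}^{8k}\Big)\in[-1,1]^m,\qquad\mu_k=T_\#\gamma_k .$$

The map $T$ is a ReLU network with two hidden layers, $O(k^{12})$ units, and weights of size $k^{O(1)}$. The first layer computes $s$ and $\theta$.

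The distribution $\mu_k$ has $2^k$ well-separated atoms $y_\sigma=(1,\dots,1,\mathsf c(\sigma))$. Each has mass at most $2^{-k}$, and their total mass is $\gamma_k(\theta=0)\ge1-2/k$. The remaining mass connects the atoms, so a continuous generator can stay inside the support. The first $N$ coordinates record how far a sample has moved from its atom.

### 5.2 The Lower Bound

Let $\mathcal N$ be the set of points within $\ell_\infty$-distance $1/20$ of the compact set $T(\mathbb R^k)$.

**Theorem 5.1.** *Let $d\ge1$, $G:\mathbb R^d\to\mathbb R^m$ and $P=G_\#\gamma_d$. Suppose that*

*(a) $P(\mathcal N)\ge1-e^{-k-d}$;*

*(b) some coupling of $X\sim P$ and $X'\sim\mu_k$ has $\mathbb P(\|X-X'\|_\infty\le1/20)\ge1/2$.*

*Then $\|G\|_{\mathcal R}\ge\exp(ck^{1/9})$ for an absolute constant $c>0$.*

Condition (a) says that the generator almost never produces an invalid sample. Condition (b) asks it to match half of the target. Both allow a constant error in every coordinate.

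**Corollary 5.2.** *If $\|G\|_{\mathcal R}<\exp(ck^{1/9})$, then, in every latent dimension $d$,*
$$W_p(G_\#\gamma_d,\mu_k)>\frac1{60}\qquad\text{for all }p\in[k+d,\infty].$$
*Moreover, $\mathrm{KL}(G_\#\gamma_d\,\|\,\mu_k*\zeta)>1/2$ for every noise law $\zeta$ on $[-1/20,1/20]^m$.*

The same conclusion holds in the language of [12].

**Corollary 5.3.** *There is a distribution $\widetilde\mu_k$, generated from $\gamma_k$ by a composition of two maps whose coordinates have Barron constants $k^{O(1)}$, with the following property. For any $d$, every $G$ with $W_\infty(G_\#\gamma_d,\widetilde\mu_k)\le1/120$ has a coordinate with Barron constant at least $\exp(ck^{1/9})/m$.*

**Remark 5.4.** Large enough shallow networks do approximate $\mu_k$ in $W_\infty$. Take a maximal $\epsilon$-separated subset of the support. Its Voronoi cells have positive mass. Since the support is connected, some walk with steps of length at most $3\epsilon$ visits every point of this subset. Assign consecutive intervals of $\mathbb R$ to the visits, with $\gamma_1$-masses that divide each cell's mass among its visits. Linear interpolation along the walk is a one-hidden-layer ReLU network with $W_\infty$ error $O(\epsilon)$.

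## 6 Implications and Limitations

**Choice of region and latent space.** Theorem 4.3 shows that reshaping a bounded region cannot make its sharp level sets cheap. Theorem 5.1 shows the same for a generator, which may design its own latent regions and add any number of noise coordinates.

**Output nonlinearities.** The bounds concern a linear readout whose values stay bounded. A steep sigmoid on the output acts as a further layer, and Corollary 4.5 shows how much it can add.

**Rare failures.** Condition (a) is essential to our proof, because the entropy-minimizing vector could concentrate on a set of latent points of small probability. Such points matter when the latent variable is optimized, as with generative priors for inverse problems. Constant accuracy in $W_1$ or $W_2$ permits a constant fraction of invalid samples, and our argument does not cover that case. In those distances, Theorem 5.1 applies only at accuracy $e^{-k-d}/20$. We have not tried to optimize any exponent.

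---

# Supplement

## S1 Technical Preliminaries

### S1.1 Gaussian Inequalities

Throughout, $g\sim\gamma_r$. For a smooth vector-valued map $\Theta$ with bounded Jacobian $J_\Theta$, the Gaussian Poincaré inequality ([3]; see [20, Theorem 4.2(iii)]) gives
$$\mathbb E|\Theta(g)|^2-|\mathbb E\Theta(g)|^2\le\mathbb E\|J_\Theta(g)\|_{\mathrm{HS}}^2.\tag{S1}$$
Bessel's inequality gives $|\mathbb E[gY]|^2\le\mathbb EY^2$ for any real random variable $Y$.

If $Z,Z'$ are standard Gaussian vectors with correlation $\varrho\in[0,1]$, hypercontractivity [15] gives
$$\mathbb P(Z\in A,\ Z'\in A')\le\big(\mathbb P(Z\in A)\,\mathbb P(Z'\in A')\big)^{1/(1+\varrho)}.\tag{S2}$$

### S1.2 Entropy on the Torus

Integrals and densities on $\mathbb T$ refer to the Haar probability measure. Put
$$h(p)=-\int p\log p,\qquad P_tf(\xi)=\mathbb Ef(\xi+\sqrt t\,g).$$
For a density $\nu$ and $t>0$, let $p=P_t\nu$, $\Phi=-\log p$ and $\mathcal I=\int|\nabla\Phi|^2p$. Then
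$$\nabla^2\Phi\preceq\frac1tI,\qquad\frac{d}{dt}h(p)=\frac{\mathcal I}2,\qquad\frac{d\mathcal I}{dt}=-\int\|\nabla^2\Phi\|_{\mathrm{HS}}^2\,p.\tag{S3}$$
The first statement holds because $\log p(\xi)+|\xi|^2/(2t)$ is the logarithm of a Laplace transform on $\mathbb R^r$, and hence convex. The other two are the standard heat-flow identities [23]. On $\mathbb T$ they follow by integration by parts from $\partial_tp=\Delta p/2$, which gives
$$\frac{d\mathcal I}{dt}=\int\big(\nabla\Phi\cdot\nabla\Delta\Phi-\tfrac12\Delta|\nabla\Phi|^2\big)p.$$

We identify $\ell^2(\mathbb Z^r)$ with $L^2(\mathbb T)$ through $\widehat\psi(\xi)=\sum_u\psi(u)e^{-i\langle\xi,u\rangle}$. A bounded function on $\mathbb Z^r$ acts by multiplying $\psi$, and a bounded function on $\mathbb T$ acts by multiplying $\widehat\psi$. A unit vector $\psi$ has frequency density $\nu_\psi=|\widehat\psi|^2$. If $\psi$ is supported in $A$, then $\nu_\psi\le|A|$ by Cauchy–Schwarz.

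## S2 Proofs for Section 4

### S2.1 Proof of Theorem 4.1

Increasing $\Lambda$ preserves the hypotheses, so suppose that they hold with $\Lambda=10^{-4}r^{1/8}$. For large $r$ we have $\Lambda\ge\log r$. Set
$$H=r^{9/8}\ge2\Lambda r,\qquad\delta=H^{-8},\qquad J=\lceil H^2\rceil .$$

We first locate a scale and a stretch of levels at which a near-minimizer of entropy has a large gradient.

**Lemma S2.1.** *There are $l\le n-J-1$, $t>0$ and a unit vector $\psi$ supported in $A_l$ with the following properties. Put $p=P_t\nu_\psi$, $\Phi=-\log p$ and $v(\xi)=\mathbb E[g\,\Phi(\xi+\sqrt t\,g)]$. Let $e_*$ be the minimum of $h(P_t\nu_\varphi)$ over unit vectors $\varphi$ supported in $A_{l+J+1}$. Then*
$$h(p)\le e_*+\delta,\qquad\int|v|^2\nu_\psi\ge\frac r{16\Lambda}.$$

*Proof.* Let $Q(s)=-rs/4+rs^2/(64\Lambda)$. Define $e_l$ as the minimum of
$$h(P_{e^{-s}}\nu_\psi)-Q(s)\tag{S4}$$
over $s\in[0,8\Lambda]$ and unit vectors $\psi$ supported in $A_l$. The minimum is attained, by compactness.

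All entropies in (S4) lie in $[-\Lambda r,0]$. So $e_l$ is nonincreasing in $l$, with $e_0-e_n\le H$. Since $\lfloor n/(J+1)\rfloor\ge H/\delta$, some $l$ satisfies $e_l\le e_{l+J+1}+\delta$. Let $(s,\psi)$ attain $e_l$, and put $t=e^{-s}$. Then
$$h(p)-Q(s)=e_l\le e_*-Q(s)+\delta,$$
which is the first claim.

We next show that $s$ is an interior point by comparing three values of $s$.

- At $s=0$, every density satisfies $P_1\nu\le(\sum_{j\in\mathbb Z}e^{-j^2/2})^r\le e^r$. Hence (S4) is at least $-r$.
- At $s=8\Lambda$, we have $Q(s)=-\Lambda r$. Hence (S4) is nonnegative.
- At $s=6$, use the normalized indicator of the cube. Its frequency density is a product of Fejér kernels, each at most $\pi^2/(4000\,\xi_i^2)$ on $[-\pi,\pi]$. After Gaussian noise is added, each coordinate has variance at most $\pi^2/4000+e^{-6}<0.005$. Reduction modulo $2\pi$ does not increase differential entropy. The entropy relative to Haar measure is therefore at most $\frac r2\log\frac{0.005\,e}{2\pi}\le-3r$. Since $Q(6)\ge-3r/2$, the value of (S4) is at most $-3r/2$.

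Thus the minimizing $s$ is interior, and the second derivative of $s\mapsto h(P_{e^{-s}}\nu_\psi)$ there is at least $Q''=r/(32\Lambda)$. By (S3), this second derivative equals
$$\frac12\int\big(t|\nabla\Phi|^2-t^2\|\nabla^2\Phi\|_{\mathrm{HS}}^2\big)\,p .$$
Apply (S1) to $\Theta(g)=\sqrt t\,\nabla\Phi(\xi+\sqrt t\,g)$, whose mean is $v(\xi)$ by Gaussian integration by parts. Integrating against $\nu_\psi$ shows that the last display is at most $\frac12\int|v|^2\nu_\psi$. ∎

Fix these $l,t,\psi$. We now replace $\Phi$ by a nearby function that almost commutes with every $F_j$. Let $m_j$ be the Fourier measure of $F_j$. Let $\lambda$ be the average of Haar measure and the normalization of $\sum_j|m_j|$. Then $|m_j|\le\Gamma\lambda$ with $\Gamma=2ne^\Lambda$. Define
$$q=(1-\delta)\sum_{i\ge0}\delta^i\,p*\lambda^{*i},\qquad\Psi=-\log q .$$
The function $q$ is $P_t$ applied to a density, and it satisfies
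$$q*\lambda\le q/\delta,\qquad q\ge(1-\delta)p,\qquad\delta/4\le q\le e^{\Lambda r}.\tag{S5}$$
In particular, $|\Psi|\le H/2$ and $\nabla^2\Psi\preceq I/t$.

Let $\Pi_j$ denote multiplication by the indicator of $A_j$. Call an operator $X$ *$b$-local* if
$$\|(I-\Pi_{j+1})X\Pi_j\|\le b\qquad\text{for all }j<n.$$
Put $L_0=\log(\Gamma/\sqrt\delta)\le19\Lambda$ and $b=170L_0$.

**Lemma S2.2.** *Every translate of $\Psi$ is $(b/2)$-local.*

*Proof.* The argument uses only $q*\lambda\le q/\delta$, which is invariant under translation. So it suffices to treat $\Psi$ itself. Fix $j$ and write $F=F_j$, which acts on $L^2(\mathbb T)$ as convolution with $m_j$. For $f\in L^2(\mathbb T)$, Cauchy–Schwarz gives
$$|(q^{1/2}f)*m_j|^2\le\Gamma^2\,(q*\lambda)\,(|f|^2*\lambda).$$
Dividing by $q$ and integrating yields $\|q^{-1/2}Fq^{1/2}\|\le e^{L_0}$.

The operator-valued function $S(w)=e^{w\Psi}Fe^{-w\Psi}$ is entire, and its norm depends only on $\operatorname{Re}w$. We have $\|S(0)\|\le3$ and $\|S(1/2)\|\le e^{L_0}$. Also $S(-1/2)=S(1/2)^*$, since $F$ is self-adjoint. The three-lines theorem gives $\|S(w)\|\le3e$ for $|w|\le1/(2L_0)$. By Cauchy's estimate,
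$$\|\Psi F-F\Psi\|=\|S'(0)\|\le6eL_0\le17L_0 .$$

Let $Y=(I-\Pi_{j+1})\Psi\Pi_j$ and $F'=F+3\ge0$. Then $\|YF'-F'Y\|\le17L_0$. On the other hand,
$$\|YF'\|\ge\|Y\|\inf_{A_j}F',\qquad\|F'Y\|\le\|Y\|\sup_{\mathbb Z^r\setminus A_{j+1}}F'.$$
The gap of $1/5$ gives $\|Y\|\le85L_0$. ∎

Locality and near-minimality together force the gradient to be small.

**Lemma S2.3.** *We have $\int|v|^2\nu_\psi\le28\,b\,r^{3/4}$.*

*Proof.* Define the following functions on $\mathbb T$:
$$M=P_t\Psi-e_*,\qquad X_g=\Psi(\cdot+\sqrt t\,g)-P_t\Psi,\qquad\widetilde v=\mathbb E[gX_g]=\sqrt t\,\nabla M .$$
As operators, $M$ and $X_g$ are self-adjoint, commute, and have norm at most $H$. Both are $b$-local by Lemma S2.2. Put $V=\int|\widetilde v|^2\nu_\psi$.

*Step 1: preliminary bounds.* The function $y=\Phi-\Psi=\log(q/p)$ satisfies $y\ge-1/2$. Hence $y^2\le2e^y$, and so $\int y^2p\le2$. Bessel's inequality gives $\int|v-\widetilde v|^2\nu_\psi\le2$. It therefore suffices to show that $V\le12\,b\,r^{3/4}$.

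By Bessel's inequality, (S1), (S5) and integration by parts,
$$V\le\mathbb E\|X_g\psi\|^2\le t\int|\nabla\Psi|^2p\le2t\int|\nabla\Psi|^2q=2t\int(\Delta\Psi)\,q\le2r.\tag{S6}$$

*Step 2: $\psi$ nearly minimizes a nonnegative form.* Write $M_a=M(\cdot+a)$ and $\Pi=\Pi_{l+J+1}$. For a unit vector $\varphi$ in the range of $\Pi$, Gibbs' inequality gives
$$\langle\varphi,M_a\varphi\rangle=\int\Psi(\cdot+a)\,P_t\nu_\varphi-e_*\ge h(P_t\nu_\varphi)-e_*\ge0.\tag{S7}$$
By (S5) and Lemma S2.1,
$$\langle\psi,M\psi\rangle\le h(p)-\log(1-\delta)-e_*\le3\delta .$$
Let $u=M\psi$. Since $0\preceq\Pi M\Pi\preceq H$ and $M$ is $b$-local,
$$\|\Pi u\|\le\sqrt{3H\delta},\qquad\|(I-\Pi_{l+1})u\|\le b.\tag{S8}$$

*Step 3: a trial vector.* For each $g$, we have $\|(I-\Pi_{l+1})X_g\psi\|\le b$. By orthogonality, there is a least $j=j(g)\in\{l+1,\dots,l+J\}$ with
$$\|(\Pi_{j+1}-\Pi_j)X_g\psi\|\le b/H .$$
Put $\varphi_g=\Pi_jX_g\psi$ and $\chi_g=X_g\psi-\varphi_g$. Then
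$$\|\chi_g\|\le b,\qquad\|\Pi_{j+1}\chi_g\|\le b/H,\qquad\|\varphi_g\|\le H,\qquad\mathbb E\|\varphi_g\|^2\le2r .$$
Since $M$ and $X_g$ commute,
$$\langle\varphi_g,M\varphi_g\rangle=\langle X_g\varphi_g,u\rangle-\langle M\varphi_g,\chi_g\rangle .$$
Split each inner product on the right into its parts inside and outside $A_{j+1}$. Inside, use the norm bound $H$. Outside, use locality. With (S8), this gives
$$\langle\varphi_g,M\varphi_g\rangle\le\big(H\sqrt{3H\delta}+b^2+b+b^2\big)\|\varphi_g\|\le4b^2\|\varphi_g\|.\tag{S9}$$

*Step 4: a random shift.* Let $\epsilon=H^{-3}$ and $a=\epsilon\sqrt t\,g$. Gaussian integration by parts gives $|\nabla M|\le H/\sqrt t$ and $\|\nabla^2M\|_{\mathrm{op}}\le H/t$. We also have $\nabla^2M\preceq I/t$. Hence $|M_a-M|\le\epsilon H|g|$, and
$$M_a=M+\epsilon\,g\cdot\widetilde v+R_g,\qquad R_g\le\tfrac12\epsilon^2|g|^2,\qquad|R_g|\le\epsilon^2H|g|^2 .$$
For $\beta>0$, the vector $\psi-\epsilon\beta\varphi_g$ lies in the range of $\Pi$. So (S7) gives
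$$2\epsilon\beta\operatorname{Re}\langle\varphi_g,M_a\psi\rangle\le\langle\psi,M_a\psi\rangle+\epsilon^2\beta^2\langle\varphi_g,M_a\varphi_g\rangle.\tag{S10}$$

We take expectations of the three terms. First,
$$\mathbb E\langle\psi,M_a\psi\rangle\le3\delta+\epsilon^2r/2\le\epsilon^2r .$$
Second, by (S9) and Cauchy–Schwarz,
$$\mathbb E\langle\varphi_g,M_a\varphi_g\rangle\le4b^2\sqrt{2r}+\epsilon H^2\sqrt r\sqrt{2r}\le8b^2\sqrt r .$$
For the term on the left of (S10), note that $\mathbb E\langle X_g\psi,(g\cdot\widetilde v)\psi\rangle=V$. The three error terms satisfy
$$\begin{aligned}
\mathbb E|\langle\chi_g,(g\cdot\widetilde v)\psi\rangle|&\le b\sqrt V\le b\sqrt{2r},\\
\mathbb E|\langle\varphi_g,u\rangle|&\le\sqrt{2r}\sqrt{3H\delta}\le3\epsilon,\\
\mathbb E|\langle\varphi_g,R_g\psi\rangle|&\le\epsilon^2H\cdot2r\cdot\sqrt{2r}\le3\epsilon .
\end{aligned}$$
Dividing the expectation of (S10) by $\epsilon^2$, we obtain
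$$2\beta\big(V-b\sqrt{2r}-6\big)\le r+8\beta^2b^2\sqrt r .$$
The choice $\beta=r^{1/4}/b$ gives $V\le\frac92br^{3/4}+b\sqrt{2r}+6\le12\,b\,r^{3/4}$. ∎

Since $b\le3230\Lambda$, Lemmas S2.1 and S2.3 give
$$\frac r{16\Lambda}\le10^5\Lambda r^{3/4}.$$
This is false for $\Lambda=10^{-4}r^{1/8}$, which proves Theorem 4.1. ∎

### S2.2 Proof of Proposition 4.2

Let $B$ be the maximum in the statement, and note that $B\ge3999$. Fix $l$, and represent $f_l$ with unit vectors $w_\alpha$ and $\int\operatorname{Lip}(h_\alpha)\,d\pi\le2B$.

Only the values of $h_\alpha$ on $[-2,2]$ matter. Extend them by reflection to an $8$-periodic function with the same Lipschitz constant. Its mean is at most $2\operatorname{Lip}(h_\alpha)$ in absolute value. By Cauchy–Schwarz and Parseval's identity for $h_\alpha'$, its other Fourier coefficients have absolute sum at most $(4/\sqrt3)\operatorname{Lip}(h_\alpha)$. Since $|f_l(0)|\le3$, we obtain a real extension $\widetilde f_l$ to $\mathbb R^r$ with $\|\widetilde f_l\|_{\mathcal F}\le10B$.

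We now cut this extension off. The function $y(x)=e^{-|x|^2/2}$ has Fourier norm one. Let $D=\lceil10\log(1000B)\rceil$ and
$$w=\sum_{i\ge0.37D}\binom Di\,y^i(1-y)^{D-i}.$$
Then $0\le w\le1$ and $\|w\|_{\mathcal F}\le3^D$. We have $y\ge0.6$ on $\mathbb B(1)$ and $y\le0.14$ outside $\mathbb B(2)$. Hoeffding's inequality gives $w\ge0.99$ on $\mathbb B(1)$, and $w\le e^{-D/10}\le1/(1000B)$ outside $\mathbb B(2)$.

Put $F_l(u)=(w\widetilde f_l)(\kappa u)$ for $u\in\mathbb Z^r$. Then $|F_l|\le3$ and $\|F_l\|_{\mathcal F}\le B^C$. Also $F_l\ge a+1/5$ on $A_l/\kappa$, and $F_l\le a$ off $A_{l+1}/\kappa$. Finally, $|A_n|\le(3B)^r$. Theorem 4.1 applies with $\Lambda=C\log B$ and proves the claim. ∎

### S2.3 Proofs of Theorem 4.3 and Its Corollaries

Take $n=r^{13}$, $a=1/3$ and $\kappa=\rho/(4000\sqrt r)$. Then $1/\kappa<\exp(c_0r^{1/8})$, and $\mathbb B(\rho)$ contains the required cube.

*Proof of Theorem 4.3.* For $0\le l\le n$, the sets $A_l=\mathcal X\cap\{U\le l\eta\}$ lie in $\mathbb B(1)$. If every level could be resolved with ridge norm at most $\exp(cr^{1/8})$, Proposition 4.2 would be violated. ∎

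*Proof of Corollary 4.4.* Use $A_l=\mathcal X\cap(1+1/n)^lK$ and $f_l(x)=f((1+1/n)^{-l}x)$. The sets are nested because $K$ is star-shaped, and they lie in $\mathbb B(e/3)$. Since $\|f_l\|_{\mathcal R}\le\|f\|_{\mathcal R}$, Proposition 4.2 gives the result. ∎

*Proof of Corollary 4.5.* Any $f$ within uniform distance $1/3$ of $f_*$ resolves the hard level. So $f_*$ has distance at least $1/3$ in $C(\mathbb B(2))$ from the convex set $\{f:\|f\|_{\mathcal R}\le\exp(cr^{1/8})\}$. By the Hahn–Banach theorem, there is a signed measure of total variation one against which $f_*-f$ integrates to at least $1/3$ for every $f$ in this set. Take $\mathcal D$ to be its absolute value. ∎

## S3 Proofs for Section 5

### S3.1 Nested Neighborhoods of the Modes

For $y\in\mathbb R^m$, let $y'$ denote its last $8k$ coordinates. For $\sigma\in\{0,1\}^k$ and $1\le l\le N$, define the linear functional
$$\ell_{\sigma,l}(y)=y_l+\frac{\langle\mathsf c(\sigma),y'\rangle}{8k}.$$
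It satisfies $|\ell_{\sigma,l}(y)|\le2\|y\|_\infty$, so $|\ell_{\sigma,l}|\le2.1$ on $\mathcal N$.

**Lemma S3.1.** *Fix $y\in\mathcal N$ and $l$. At most one $\sigma$ satisfies $\ell_{\sigma,l}(y)>1.6$. If $\sigma$ does and $l<N$, then $\ell_{\sigma,l+1}(y)\ge1.9$.*

*Proof.* Fix $z$ with $\|y-T(z)\|_\infty\le1/20$. If $\ell_{\sigma,l}(y)>1.6$, then $\ell_{\sigma,l}(T(z))>1.5$. Both summands of the latter are at most $1$, so both exceed $1/2$.

The first summand gives $\theta(z)<l/N\le1$. Hence $s(z)\in\{0,1\}^k$ and $T(z)'=\mathsf c(s(z))$. The second summand and (5.1) then force $\sigma=s(z)$, which proves uniqueness. If $l<N$, we also have $T(z)_{l+1}=1$. Thus $\ell_{\sigma,l+1}(T(z))=2$, and the claim follows. ∎

Put $D_{\sigma,l}=\{y\in\mathcal N:\ell_{\sigma,l}(y)\ge1.85\}$ and $D_\sigma=D_{\sigma,N}$. By the lemma, the sets $D_{\sigma,l}$ increase with $l$, the sets $D_\sigma$ are disjoint, and
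$$\ell_{\sigma,l}\le1.6\quad\text{on }\mathcal N\setminus D_{\sigma,l+1}.\tag{S11}$$

### S3.2 Proof of Theorem 5.1

Let $c=\min\{1/2000,\ c_0/4\}$ and $B=\exp(ck^{1/9})$. Suppose that $\|G\|_{\mathcal R}<B$. Put
$$r=\lfloor k^{8/9}\rfloor,\qquad\kappa=\frac1{10^6rB},\qquad\mathcal X=\kappa\mathbb Z^r\cap\mathbb B(2).$$
For large $k$,
$$r^{13}<N,\qquad1/\kappa<\exp(c_0r^{1/8}),\qquad|\mathcal X|\le(5/\kappa)^r\le e^{k/1000}.$$

We restrict $G$ to a random affine subspace. Let $Z\sim\gamma_d$, and let $Y$ be an independent $d\times r$ matrix of standard Gaussians. Define
$$\widetilde G(x)=G(Z+Yx/4),\qquad x\in\mathbb B(2).$$
Call $\sigma$ *light* if $P(D_\sigma)\le2^{-k/2}$. We show that four events hold together with positive probability.

*(i) For some light $\sigma$, $\|\widetilde G(0)-y_\sigma\|_\infty\le1/20$.* Since the $D_\sigma$ are disjoint, at most $2^{k/2}$ strings are not light. The atoms $y_\sigma$ with $\sigma$ light therefore have $\mu_k$-mass at least $1-2/k-2^{-k/2}$. By (b), this event has probability at least $1/3$.

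*(ii) $\widetilde G(x)\in\mathcal N$ for all $x\in\mathcal X$.* Fix $x$ and put $\tau=|x|/4\le1/2$. The point $Z+Yx/4$ is Gaussian with covariance $(1+\tau^2)I$. Its density with respect to $\gamma_d$ has second moment $(1-\tau^4)^{-d/2}$. By Cauchy–Schwarz and (a),
$$\mathbb P(\widetilde G(x)\notin\mathcal N)\le e^{-(k+d)/2}(16/15)^{d/4}\le e^{-k/2}.$$
A union bound shows that this event fails with probability $o(1)$.

*(iii) There is no light $\sigma$ and no $x\in\mathcal X\setminus\mathbb B(1)$ with $\widetilde G(0),\widetilde G(x)\in D_\sigma$.* Fix such an $x$, so that $\tau>1/4$. The vectors $Z$ and $(Z+Yx/4)/\sqrt{1+\tau^2}$ are standard Gaussian with correlation $\varrho\le4/\sqrt{17}$. Thus $1/(1+\varrho)\ge0.507$.

Let $p_\sigma=P(D_\sigma)$ and $p_\sigma'=\mathbb P(\widetilde G(x)\in D_\sigma)$. Each family sums to at most one. By (S2) and Cauchy–Schwarz, the probability of failure at $x$ is at most
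$$\sum_{\sigma\text{ light}}p_\sigma^{0.007}\sqrt{p_\sigma p_\sigma'}\le2^{-0.0035k}\le e^{-k/500}.$$
A union bound shows that this event also fails with probability $o(1)$.

*(iv) $\|\widetilde G\|_{\mathcal R}\le3\sqrt r\,B$.* Take a representation of $G$ of cost less than $B$. It yields a representation of $\widetilde G$ with the same Lipschitz constants and with directions $Y^\top w_\alpha/4$. Its expected cost is at most $\sqrt r\,B/4$. By Markov's inequality, this event fails with probability at most $1/12$.

Fix $Z$ and $Y$ for which all four events hold, and let $\sigma$ be given by (i). For $0\le l\le r^{13}$, define
$$f_l=\ell_{\sigma,l+1}\circ\widetilde G,\qquad A_l=\{x\in\mathcal X:\widetilde G(x)\in D_{\sigma,l+1}\}.$$
We check the hypotheses of Proposition 4.2 with $a=1.6$.

The sets $A_l$ are nested. By (ii) and (S11), we have $|f_l|\le3$ on $\mathcal X$, $f_l\ge1.85$ on $A_l$, and $f_l\le1.6$ on $\mathcal X\setminus A_{l+1}$.

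By (iv), $\|f_l\|_{\mathcal R}\le6\sqrt r\,B\le1/\kappa$. So $f_0$ differs from $f_0(0)$ by at most $24000\,rB\kappa<0.05$ on $\kappa\{0,\dots,3999\}^r$. Since $f_0(0)\ge1.9$ by (i), this cube lies in $A_0$.

In particular, $\widetilde G(0)\in D_\sigma$. Event (iii) then shows that every $A_l$ lies in $\mathbb B(1)$.

Proposition 4.2 now gives $1/\kappa\ge\exp(c_0r^{1/8})$, a contradiction. ∎

### S3.3 Proofs of Corollaries 5.2 and 5.3

*Proof of Corollary 5.2.* Suppose that $W_p\le1/60$ for some $p\ge k+d$. Under an optimal coupling, Markov's inequality gives
$$\mathbb P(\|X-X'\|_\infty>1/20)\le3^{-p}\le e^{-k-d}.$$
So (a) and (b) hold, contradicting Theorem 5.1.

Suppose instead that $\mathrm{KL}(P\,\|\,\mu_k*\zeta)\le1/2$. Then $P(\mathcal N)=1$, which gives (a). Pinsker's inequality bounds the total variation distance by $1/2$. A sample from $\mu_k*\zeta$ lies within $1/20$ of a sample from $\mu_k$, so (b) holds as well. ∎

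*Proof of Corollary 5.3.* The map $T$ is the composition of $z\mapsto(s(z),\theta(z))$ with a second map. Each coordinate of either map is a sum of at most $k$ ridge functions. Their profiles are Lipschitz and constant on each side of a bounded interval, with all parameters of size $k^{O(1)}$.

Convolve each profile $h$ with a Gaussian of standard deviation $k^{-C}$. The Fourier transform of the derivative of the result has $L^1$ norm $O(k^C\|h'\|_1)$, so all Barron constants are $k^{O(1)}$. For large $C$, the new composition $\widetilde T$ is uniformly within $1/120$ of $T$. Put $\widetilde\mu_k=\widetilde T_\#\gamma_k$. Then $W_\infty(\widetilde\mu_k,\mu_k)\le1/120$. The claim follows from the triangle inequality, Corollary 5.2, and the comparison of norms in Section 3.2. ∎
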